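# A maximal monotone subdifferential with countable graph, and the limits of Brøndsted–Rockafellar's Theorem without epi-pointedness

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct a proper lower semicontinuous convex function on $\mathbb R^{\mathbb N}$ with dense domain and maximal monotone subdifferential, such that the graph of the subdifferential is countable and subgradients exist only at points with integer coordinates. Hence, in the locally convex version of the Brøndsted–Rockafellar Theorem due to Correa, Hantoute and Pérez-Aros, epi-pointedness cannot be weakened to maximal monotonicity of the subdifferential. For every $n$ we also give a function on $\mathbb R^{\mathbb N}$, again with maximal monotone subdifferential, which obeys the limiting chain rule for all affine maps defined on $\mathbb R^n$ but not for some linear map defined on $\mathbb R^{n+1}$. These failures of density and of the chain rule occur in every non-normable Fréchet space.

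**Keywords** Epi-pointed functions · Fenchel subdifferential · Maximal monotone operators · Limiting calculus · Fréchet spaces

**Mathematics Subject Classification** 47H05 · 49J53 · 52A41 · 46A04

## 1 Introduction

Outside Banach spaces, a proper lower semicontinuous (lsc) convex function may have no subgradient at all [1]. Correa, Hantoute and Pérez-Aros [2] showed that one hypothesis, epi-pointedness, restores three basic facts in every locally convex space: the density of the points of subdifferentiability, the maximal monotonicity of the subdifferential, and the limiting calculus rules. The example which they use to justify this hypothesis [2, Remark 1] has an empty subdifferential, so that the three facts fail together.

This leaves room for a substantial improvement. Epi-pointedness might serve only to guarantee a sufficient supply of subgradients. It could then be replaced by the weaker requirement that the subdifferential be maximal monotone, or that the chain rule hold along lines or planes. We show that no improvement of this kind is possible.

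Our results are the following.

1. On $\mathbb R^{\mathbb N}$ there is a proper lsc convex function $f$ with dense domain such that $\partial f$ is maximal monotone, has a countable graph, and is empty outside $\mathbb Z^{\mathbb N}$ (Theorem 4.3).
2. This countable graph determines $f$ up to a constant. Yet its maximality is destroyed by adding a continuous positive symmetric operator of rank one (Corollary 4.4).
3. For no $n$ does the limiting chain rule in dimension $n$ imply the rule in dimension $n+1$, even in the presence of maximal monotonicity (Theorem 4.5).
4. In every non-normable Fréchet space, we determine exactly which combinations of maximal monotonicity and these chain rules can occur (Theorem 5.2).

The classical counterexamples in this subject, from Klee [5] and Brøndsted and Rockafellar [1] to Fonf [4] and Wachsmuth [11], are sets without support points or functions without subgradients. None of them has a maximal monotone subdifferential. From [1,5] we borrow the device of using a new coordinate to prevent an infimum from being attained. Voisei [10] studies maximal monotonicity of $\partial f$ in locally convex spaces through envelopes of supporting affine functions, and asks for an intrinsic characterization of it. Theorem 4.3 shows that density of $\operatorname{dom}\partial f$ in $\operatorname{dom}f$ is not a necessary condition.

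In a Banach space the situation is quite different: for a non-affine proper lsc convex function, the domain of the subdifferential is pathwise connected and its range is uncountable (Veselý [9]). Rockafellar's sum theorem [7] holds in reflexive Banach spaces, and counterexamples in nonreflexive ones appear in a recent preprint of Yang [12]. In Corollary 4.4 the space is a reflexive Fréchet space and both operators are subdifferentials.

## 2 Notation and preliminary results

Let $X$ be a real separated locally convex space (lcs) with dual $X^*$, and let $\Gamma_0(X)$ be the set of proper lsc convex functions on $X$. We write $f^*$ for the conjugate of $f$, $\partial f$ for its Fenchel subdifferential, $\operatorname{gph}\partial f$ for the graph of the latter, and $I_C$ for the indicator function of a set $C$. As in [2], $f$ is *epi-pointed* when $f^*$ is finite and Mackey continuous at some point.

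A pair $(x,x^*)$ is *monotonically related* to $G\subset X\times X^*$ if $\langle y^*-x^*,y-x\rangle\ge0$ for all $(y,y^*)\in G$. For $f\in\Gamma_0(X)$ and an integer $n\ge0$ we consider the following properties.

**(M)** $\partial f$ is maximal monotone, that is, every pair monotonically related to $\operatorname{gph}\partial f$ belongs to it.

**(C$_n$)** For every $z\in\operatorname{dom}f$, every linear map $A:\mathbb R^n\to X$ and every $w^*\in\partial\big(f(z+A\,\cdot)\big)(0)$, there is a net $(z_i,z_i^*)$ in $\operatorname{gph}\partial f$ such that
$$z_i\to z,\qquad f(z_i)\to f(z),\qquad \langle z_i^*,z_i-z\rangle\to0,\qquad A^*z_i^*\to w^*.\tag{1}$$

Property (C$_n$) is the limiting chain rule of [2, Theorem 4.6] for affine maps defined on $\mathbb R^n$. Property (C$_0$) contains the density statement of [2, Corollary 4.3].

We denote by $\omega$ the space $\mathbb R^{\mathbb N}$ with the product topology. Its dual $\omega^*$ consists of the finitely supported sequences. A linear form on $\mathbb R^d$ is regarded as an element of $\omega^*$ by appending zeros. The Euclidean norm is $|\cdot|$.

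We shall use the following known results.

**Proposition 2.1**

(a) ([2, Theorems 4.4 and 4.6], applied to translates) *Every epi-pointed $f\in\Gamma_0(X)$ satisfies* (M) *and all* (C$_n$).

(b) ([1,6,8]; see also [13, Sect. 3.1]) *If $X$ is a Banach space, every $f\in\Gamma_0(X)$ satisfies* (M) *and all* (C$_n$).

(c) ([3]) *Every non-normable Fréchet space admits a continuous linear surjection onto $\omega$.*

The next proposition collects the implications which hold in every lcs.

**Proposition 2.2** *Let $f\in\Gamma_0(X)$.*

(a) (C$_{n+1}$) *implies* (C$_n$), *and* (C$_1$) *implies* (M).

(b) *If $f$ satisfies* (M), *and $g\in\Gamma_0(X)$ is such that $\operatorname{gph}\partial f\subset\operatorname{gph}\partial g$, then $g=f+c$ for some $c\in\mathbb R$.*

*Proof* (a) For the first assertion, extend $A$ and $w^*$ by zero.

Assume (C$_1$), and let $(x,x^*)$ be monotonically related to $\operatorname{gph}\partial f$. Fix $z\in\operatorname{dom}f$, put $x_t:=x+t(z-x)$, and define $\theta\in\Gamma_0(\mathbb R)$ by $\theta(t):=f(x_t)-t\langle x^*,z-x\rangle$. If $t^*\in\partial\theta(t)$, then (C$_1$) at $x_t$ gives a net in $\operatorname{gph}\partial f$ such that
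$$0\le\langle z_i^*-x^*,z_i-x\rangle=\langle z_i^*-x^*,z_i-x_t\rangle+t\langle z_i^*-x^*,z-x\rangle\to tt^*.$$
Since $\partial\theta$ is maximal monotone, $0\in\partial\theta(0)$. Thus $\theta(0)\le\theta(1)$. As $z$ is arbitrary, $x^*\in\partial f(x)$.

(b) By maximality, $\partial g=\partial f$. We first check the envelope formula (compare [10])
$$f(x)=\sup\{f(y)+\langle y^*,x-y\rangle:(y,y^*)\in\operatorname{gph}\partial f\}.\tag{2}$$
If it failed at $x$, some continuous affine minorant of $f$, with slope $x^*$, would exceed the right-hand side at $x$. Then $\langle x^*-y^*,x-y\rangle>0$ for all $(y,y^*)\in\operatorname{gph}\partial f$. By (M) we could take $(y,y^*)=(x,x^*)$, which is absurd.

Formula (2) also holds for $g$, so it suffices to prove that $f-g$ is constant on $\operatorname{dom}\partial f$. Let $q(x,x^*):=\langle x^*,x\rangle$. For $a=(y,y^*)$ and $b=(z,z^*)$ in $\operatorname{gph}\partial f$, put
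$$\Delta(a,b):=|(f-g)(y)-(f-g)(z)|.$$
Both $f(z)-f(y)$ and $g(z)-g(y)$ lie between $\langle y^*,z-y\rangle$ and $\langle z^*,z-y\rangle$. Hence $\Delta(a,b)\le q(a-b)$.

By (M) there is $e\in\operatorname{gph}\partial f$ with $q(\frac{a+b}2-e)\le0$. The parallelogram identity then gives
$$q(a-e)+q(e-b)\le\tfrac12q(a-b).$$
Since $\Delta$ satisfies the triangle inequality, a bound $\Delta(a,b)\le\lambda q(a-b)$ for all $a,b$ implies the same bound with $\lambda/2$. Therefore $\Delta=0$. ∎

## 3 The class of lattice functions

Our main example is an increasing limit of functions of finitely many variables, each determined by its values at integer points.

Let $c:\mathbb Z^d\to\mathbb R$ have an affine minorant. We denote by $\widehat c$ the largest convex function on $\mathbb R^d$ which does not exceed $c$ on $\mathbb Z^d$. It is finite, and
$$\widehat c(x)=\inf_\mu\int c\,d\mu,\tag{3}$$
where $\mu$ runs over the finitely supported probability measures on $\mathbb Z^d$ with barycenter $x$.

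**Definition 3.1** A function $g:\mathbb R^d\to\mathbb R$ is a *lattice function* if it is convex, Lipschitz and epi-pointed, and $g=\widehat{g|_{\mathbb Z^d}}$.

In this setting, epi-pointedness means that $\operatorname{dom}g^*$ has nonempty interior. For $\xi$ in that interior, $g-\langle\xi,\cdot\rangle$ has bounded sublevel sets.

**Example 3.2** The absolute value is a lattice function on $\mathbb R$.

**Example 3.3** Suppose that $\psi(y)\le c(y)\le C(1+|y|)$ on $\mathbb Z^d$, where $\psi:\mathbb R^d\to\mathbb R$ is convex and epi-pointed. Then $\widehat c$ is a lattice function and $\widehat c\ge\psi$.

Indeed, the maximality of $\widehat c$ gives both $\widehat c\ge\psi$, which implies epi-pointedness, and the last condition of Definition 3.1. Every point is a convex combination of the vertices of a unit lattice cube, so $\widehat c\le C'(1+|\cdot|)$. A finite convex function with such a bound is Lipschitz.

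The following proposition shows that the subgradients at integer points already carry the maximality of $\partial g$.

**Proposition 3.4** *Let $g$ be a lattice function on $\mathbb R^d$. If $(x,x^*)$ is monotonically related to*
$$G(g):=\{(y,y^*):y\in\mathbb Z^d,\ y^*\in\partial g(y)\},$$
*then $x^*\in\partial g(x)$.*

*Proof* The set $K:=\overline{\operatorname{dom}g^*}$ is compact and convex, and it contains all subgradients of $g$. If $x^*\notin K$, separation and rational approximation give $e\in\mathbb Z^d$ with $\max_{\xi\in K}\langle\xi-x^*,e\rangle<0$. The hypothesis then fails at $y=ne$ for large $n$. Hence $x^*\in K$.

Put $H:=g^*-\langle\cdot,x\rangle$. We must show that $x^*$ minimizes $H$. Suppose that it does not. Moving a point with a smaller value slightly towards an interior point, we find $\xi\in\operatorname{Int}(\operatorname{dom}g^*)$ with $H(\xi)<H(x^*)$. For $0<t<1$, the point $\xi_t:=x^*+t(\xi-x^*)$ also lies in $\operatorname{Int}(\operatorname{dom}g^*)$. By lower semicontinuity we can fix such a $t$ with $H(\xi_t)>H(\xi)$.

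The function $g-\langle\xi_t,\cdot\rangle$ attains its minimum over $\mathbb Z^d$ at some $y$. By (3), this is also its minimum over $\mathbb R^d$. Thus $(y,\xi_t)\in G(g)$ and $y-x\in\partial H(\xi_t)$. It follows that
$$0>H(\xi)-H(\xi_t)\ge\langle\xi-\xi_t,y-x\rangle=\frac{1-t}{t}\langle\xi_t-x^*,y-x\rangle,$$
contrary to the hypothesis. ∎

During the construction we keep track of the points which will retain a subgradient in the limit.

**Definition 3.5** A *marked function* on $\mathbb R^d$ is a pair $(g,B)$, where $g$ is a lattice function, $B\subset\mathbb Z^d$, $g$ is differentiable at each point of $B$, and $\nabla g$ is injective on $B$. A marked function $(g',B')$ on $\mathbb R^d\times\mathbb R^e$ is an *extension* of $(g,B)$ if

- (E1) $\inf_v g'(x,v)=g(x)$ for every $x\in\mathbb R^d$;
- (E2) for each $b\in B$ there is $v\in\mathbb Z^e$ with $(b,v)\in B'$ and $\nabla g'(b,v)=(\nabla g(b),0)$.

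Condition (E1) gives
$$(g')^*(\xi,0)=g^*(\xi)\quad\text{for all }\xi\in\mathbb R^d.\tag{4}$$
The vector $v$ in (E2) is unique, by injectivity. By (4) and Fenchel's equality, it satisfies $g'(b,v)=g(b)$.

## 4 The main examples and their consequences

We alternate two kinds of extension. The first one creates enough marked points to test whether a pair belongs to $\operatorname{gph}\partial g$.

**Lemma 4.1** *Every marked function $(g,B)$ on $\mathbb R^d$ has an extension $(g',B')$ on $\mathbb R^d\times\mathbb R^2$, with $B'$ projecting onto $\mathbb Z^d$, which has the following property. If $\big((x,v),(x^*,0)\big)$ is monotonically related to $\{(b,\nabla g'(b)):b\in B'\}$, then $x^*\in\partial g(x)$.*

*Proof* For $m\ge1$ put
$$p_m:=(1,m),\qquad v_m:=p_m+p_{m+1},\qquad \tau_m:=\frac{(2m+1,\,-1)}{m(m+1)}.$$
The vectors $\tau_m$ are distinct and nonzero, and they tend to $0$. For integers $k,n\ge1$,
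$$\langle\tau_k,p_n\rangle=\frac1n-\frac{(k-n)(k+1-n)}{nk(k+1)}\le\frac1n,\tag{5}$$
with equality exactly when $n\in\{k,k+1\}$. Hence $\langle\tau_m,v_m\rangle=\frac1m+\frac1{m+1}$. Since $\tau_k\to0$, there is $\delta_m>0$ such that
$$\max\{0,\langle\tau_k,v_m\rangle\}\le\langle\tau_m,v_m\rangle-\delta_m\quad\text{for all }k\ne m.\tag{6}$$

Let $(y_m,y_m^*)_{m\ge1}$ list a countable dense subset of $G(g)$, each element being repeated infinitely often. Define
$$L_m(x,v):=g(y_m)+\langle y_m^*,x-y_m\rangle+\langle\tau_m,v\rangle,\qquad \psi(x,v):=\max\Big\{g(x),\ \sup_mL_m(x,v)\Big\}.$$
Note that
$$L_m(x,v)\le g(x)+\langle\tau_m,v\rangle.\tag{7}$$
The function $\psi$ is convex and Lipschitz. It is epi-pointed because $\operatorname{dom}\psi^*$ contains $\operatorname{dom}g^*\times\{0\}$, $(y_1^*,\tau_1)$ and $(y_2^*,\tau_2)$, where $\tau_1,\tau_2$ are linearly independent. By Example 3.3,
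$$g':=\widehat{\psi|_{\mathbb Z^{d+2}}}$$
is a lattice function. Moreover $g'\ge\psi$, with equality on $\mathbb Z^{d+2}$.

*The old marked points.* Let $P:=(-\infty,0]\times[0,\infty)$. By (7), $\psi(x,v)=g(x)$ for $v\in P$. Since $P$ is the convex hull of its integer points, $g'(y,v)\le g(y)$ for $y\in\mathbb Z^d$ and $v\in P$. As $g$ is a lattice function and $g'\ge\psi$, we obtain
$$g'(x,v)=g(x)\quad\text{on }\mathbb R^d\times P.$$
This proves (E1). It also shows that, for $b\in B$, the function $g'$ has gradient $(\nabla g(b),0)$ at $(b,(-1,1))$.

*The new marked points.* We claim that $g'$ has gradient $(y_m^*,\tau_m)$ at $b_m:=(y_m,v_m)$. We have $g'\ge L_m$. By (5) and (7), equality holds at
$$(y_m,\ ip_m+jp_{m+1})\quad\text{for all integers }i,j\ge0.$$
By (6) and (7), for each $y\in\mathbb Z^d$ equality also holds at $(y,nv_m)$ for all sufficiently large integers $n$.

Let $(\xi,\tau)\in\partial g'(b_m)$. At every point $(y,v)$ where $g'=L_m$, the subgradient inequality reads
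$$\langle\xi-y_m^*,y-y_m\rangle+\langle\tau-\tau_m,v-v_m\rangle\le0.$$
The points $(y_m,v_m\pm p_m)$ and $(y_m,v_m\pm p_{m+1})$ give $\tau=\tau_m$. The points $(y,nv_m)$ then give $\xi=y_m^*$. So the finite convex function $g'$ has exactly one subgradient at $b_m$, which proves the claim.

Set $B':=(B\times\{(-1,1)\})\cup\{b_m:m\ge1\}$. This set projects onto $\mathbb Z^d$. Since the $\tau_m$ are distinct and nonzero, $\nabla g'$ is injective on $B'$. Thus $(g',B')$ is an extension of $(g,B)$.

Finally, a pair as in the statement satisfies
$$\langle y_m^*-x^*,y_m-x\rangle+\langle\tau_m,v_m-v\rangle\ge0\quad\text{for all }m.$$
The second term tends to $0$. By the choice of our list, $(x,x^*)$ is monotonically related to $G(g)$, and Proposition 3.4 applies. ∎

The second extension makes the infimum in (E1) unattained above every unmarked point.

**Lemma 4.2** *Every marked function $(g,B)$ on $\mathbb R^d$ has an extension $(g',B')$ on $\mathbb R^d\times\mathbb R$ such that $g'(x,u)>g(x)$ for all $x\in\mathbb R^d\setminus B$ and all $u\in\mathbb R$.*

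*Proof* Let $\rho(r,t):=\sqrt{r^2+t^2}-t$. This function is sublinear and nonincreasing in $t$. It tends to $0$ as $t\to+\infty$, and $\rho(r,t)\ge\max\{0,-2t\}$. Put
$$S:=\{(b,t)\in B\times\mathbb Z:t\ge|b|^2\},$$
and define $c$ on $\mathbb Z^{d+1}$ by
$$c(y,t):=\begin{cases}g(y)&\text{if }(y,t)\in S,\\ g(y)+\rho(1+|y|,t)&\text{otherwise.}\end{cases}$$
By Example 3.3 with $\psi(x,t)=g(x)+\max\{0,-2t\}$, the function $g':=\widehat c$ is a lattice function and $g'(x,t)\ge g(x)$. The convex function $\inf_tg'(\cdot,t)$ does not exceed $g$ on $\mathbb Z^d$. Hence it equals $g$, which is (E1).

Let $B':=\{(b,|b|^2+1):b\in B\}$. For $b\in B$ we have $g'(b,t)=g(b)$ for all integers $t\ge|b|^2$. So every subgradient of $g'$ at $(b,|b|^2+1)$ has the form $(\xi,0)$, and (E1) forces $\xi\in\partial g(b)=\{\nabla g(b)\}$. Thus $(g',B')$ is an extension of $(g,B)$.

Suppose now that $g'(x,u)=g(x)$. We must prove that $x\in B$. Choose $\xi\in\partial g(x)$ and put
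$$D(y):=g(y)-g(x)-\langle\xi,y-x\rangle\ge0.$$
By (3), there are finitely supported probability measures $\mu_n$ on $\mathbb Z^{d+1}$, with barycenter $(x,u)$, such that
$$\int D(y)\,d\mu_n+\int_{S^c}\rho(1+|y|,t)\,d\mu_n=\int c\,d\mu_n-g(x)\to0.\tag{8}$$
Let $R_n:=\int_{S^c}(1+|y|)\,d\mu_n$ and $T_n:=\int_{S^c}t\,d\mu_n$. By sublinearity, $\rho(R_n,T_n)\to0$. Also,
$$-\tfrac12\rho(R_n,T_n)\le T_n=u-\int_St\,d\mu_n\le u-\int_S|y|^2\,d\mu_n.$$
This has two consequences. First, $\int_S|y|^2\,d\mu_n\le C$ for some constant $C$. Second, $T_n\le u$, so that $\rho(R_n,u)\to0$ and therefore $R_n\to0$.

Let $\nu_n$ be the image on $B$ of the restriction of $\mu_n$ to $S$. We have shown that
$$\nu_n(B)\to1,\qquad\int y\,d\nu_n\to x,\qquad\int|y|^2\,d\nu_n\le C.\tag{9}$$
The set $B_0:=\{b\in B:D(b)=0\}$ has at most one element, since $D(b)=0$ implies $\nabla g(b)=\xi$. By (8), $\nu_n(\{b\})\to0$ for each $b\in B\setminus B_0$. Bounded subsets of $B$ are finite, so for every $L\ge1$,
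$$\limsup_n\int_{B\setminus B_0}(1+|y|)\,d\nu_n\le\limsup_n\int_{|y|>L}\frac{2|y|^2}{L}\,d\nu_n\le\frac{2C}{L}.$$
Hence the left-hand side is zero. Together with (9), this shows that $B_0$ is nonempty and that its element is $x$. ∎

We can now prove the main result.

**Theorem 4.3** *There is $f\in\Gamma_0(\omega)$ with the following properties.*

(a) *$\operatorname{dom}f$ is dense in $\omega$, and $\inf\{f(x):x_1=s\}=|s|$ for all $s\in\mathbb R$.*

(b) *$\partial f$ is maximal monotone.*

(c) *$\operatorname{gph}\partial f$ is the graph of an injective map defined on a countable subset of $\mathbb Z^{\mathbb N}$. The first coordinate takes every integer value on this subset.*

*Proof* Start from $(g_0,B_0):=(|\cdot|,\emptyset)$ on $\mathbb R$. Given a marked function $(g_k,B_k)$ on $\mathbb R^{d_k}$, let $(g_{k+1},B_{k+1})$ be the extension provided by Lemma 4.1 if $k$ is even, and by Lemma 4.2 if $k$ is odd. Let $P_k:\omega\to\mathbb R^{d_k}$ be the projection onto the first $d_k$ coordinates. By (E1), the continuous convex functions $g_k\circ P_k$ increase with $k$. Define
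$$f:=\sup_k\,g_k\circ P_k.$$

Given $s\in\mathbb R^{d_k}$ and $\varepsilon>0$, condition (E1) allows us to choose the later coordinates successively, so that the total increase of the value is less than $\varepsilon$. Hence
$$\inf\{f(x):P_kx=s\}=g_k(s).$$
This shows that $f\in\Gamma_0(\omega)$ and proves (a).

Let $b\in B_k$ and $y^*:=\nabla g_k(b)\in\omega^*$. By repeated use of (E2), there is a unique $y\in\mathbb Z^{\mathbb N}$ such that $P_ky=b$ and
$$P_jy\in B_j,\qquad\nabla g_j(P_jy)=y^*,\qquad g_j(P_jy)=g_k(b)\qquad\text{for all }j\ge k.\tag{10}$$
Let $M$ be the countable set of all pairs $(y,y^*)$ obtained in this way. For such a pair, $f(y)=g_k(P_ky)$ and $f\ge g_k\circ P_k$, so that $M\subset\operatorname{gph}\partial f$.

By (10) and the injectivity of $\nabla g_j$ on $B_j$, two pairs of $M$ have the same first component if and only if they have the same second component. Also, $B_1$ projects onto $\mathbb Z$. Since $\partial f$ is monotone, both (b) and (c) will follow once we show that every pair $(x,x^*)\in\omega\times\omega^*$ monotonically related to $M$ belongs to $M$.

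Choose an even $k_0$ such that $x^*$ is supported in the first $d_{k_0}$ coordinates. Let $k\ge k_0$ be even. For the pairs $(y,y^*)\in M$ arising from $B_{k+1}$, the number $\langle y^*-x^*,y-x\rangle$ involves only the first $d_{k+1}$ coordinates. Lemma 4.1 therefore gives $x^*\in\partial g_k(P_kx)$, that is,
$$g_k(P_kx)=\langle x^*,x\rangle-g_k^*(x^*).\tag{11}$$
By (4), the right-hand side is the same for all $k\ge k_0$. The left-hand side is nondecreasing in $k$. Consequently (11) holds for all $k\ge k_0$, and $g_k(P_kx)$ is constant for these $k$.

For odd $k>k_0$, Lemma 4.2 now gives $P_kx\in B_k$, and (11) gives $\nabla g_k(P_kx)=x^*$. Let $(y,x^*)\in M$ be the pair arising from $P_{k_0+1}x\in B_{k_0+1}$. For every odd $k>k_0$, the points $P_kx$ and $P_ky$ belong to $B_k$ and have the same gradient, so they coincide. Hence $x=y$ and $(x,x^*)\in M$. ∎

**Corollary 4.4** *Let $f$ be the function of Theorem 4.3, and let $e_1\in\omega^*$ be the first coordinate functional.*

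(a) *The closure of $\operatorname{dom}\partial f$ is totally disconnected and does not contain $\operatorname{dom}f$. In particular, $f$ satisfies none of the properties* (C$_n$).

(b) *The countable set $\operatorname{gph}\partial f$ determines $f$ in $\Gamma_0(\omega)$ up to an additive constant.*

(c) *The operator $x\mapsto\partial f(x)+x_1e_1$ is not maximal monotone.*

*Proof* Assertion (a) holds because $\mathbb Z^{\mathbb N}$ is a closed, totally disconnected, proper subset of $\omega$. Assertion (b) is Proposition 2.2 (b).

For (c), put $h(x):=f(x)+\frac12x_1^2-\frac32x_1$. Since $f(x)\ge|x_1|$, we have $h(y)\ge0$ whenever $y_1\in\mathbb Z$. By Theorem 4.3 (a), there is $\bar x$ with $\bar x_1=\frac12$ and $h(\bar x)<0$. If $y^*\in\partial f(y)+y_1e_1$, then $y^*-\frac32e_1\in\partial h(y)$, and so
$$\langle y^*-\tfrac32e_1,y-\bar x\rangle\ge h(y)-h(\bar x)>0.$$
Thus $(\bar x,\frac32e_1)$ is monotonically related to the graph of the operator, although $\partial f(\bar x)=\emptyset$. ∎

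*Remark 1* The cardinality in Theorem 4.3 is the least possible. If $\langle x^*,x\rangle>0$, then $(tx,tx^*)$ is monotonically related to a given finite set for all large $t$. So no finite subset of $\omega\times\omega^*$ is maximal monotone.

*Remark 2* In the limiting sum rule [2, Theorem 4.7], epi-pointedness cannot be replaced by (M) for even one of the two functions. Take $z\in\operatorname{dom}f\setminus\mathbb Z^{\mathbb N}$. The function $I_{\{z\}}$ is epi-pointed and $\partial(f+I_{\{z\}})(z)=\omega^*$, whereas $\partial f$ is empty near $z$.

*Remark 3* A maximal monotone subdifferential with countable graph also exists on a pre-Hilbert space. By a diagonal argument, choose weights $\alpha_j>0$ such that $\sum_jy_j^2/\alpha_j<\infty$ for every $y\in\operatorname{dom}\partial f$. Equip $\omega^*$ with the norm $(\sum_j\alpha_j\xi_j^2)^{1/2}$. The convex function
$$h(\xi):=\sup\{\langle\xi,y\rangle-f(y):y\in\operatorname{dom}\partial f\}$$
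is proper and lsc for this norm, and $y\in\partial h(y^*)$ whenever $y^*\in\partial f(y)$. The dual of this normed space is a subspace of $\omega$. So Theorem 4.3 (b) shows that $\partial h=(\partial f)^{-1}$ and that $\partial h$ is maximal monotone.

We now turn to the limiting chain rule. By Proposition 2.2, its one-dimensional case already yields density and maximal monotonicity. Nevertheless, no fixed dimension yields the whole rule.

**Theorem 4.5** *Let $n\ge0$, and write the points of $\omega$ as $(s,u)\in\mathbb R^{n+1}\times\mathbb R^{\mathbb N}$. Define*
$$F(s,u):=|s|+\sum_{j=1}^\infty\frac{(4^{-j}-|s|)_+^2}{1+u_j}\quad\text{if }u_j\ge0\text{ for all }j,$$
*and $F(s,u):=+\infty$ otherwise. Then $F\in\Gamma_0(\omega)$ satisfies* (M) *and* (C$_n$), *but not* (C$_{n+1}$).

*Proof* For $r\ge0$ and $u\in[0,\infty)^N$, let
$$\Phi_N(r,u):=r+\sum_{j=1}^N\frac{(4^{-j}-r)_+^2}{1+u_j}.$$
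This function is convex and $C^1$, and $\frac13\le\partial_r\Phi_N\le1$. Hence $F_N(s,u):=\Phi_N(|s|,u)$, extended by $+\infty$, belongs to $\Gamma_0(\mathbb R^{n+1}\times\mathbb R^N)$. If $\pi_N$ is the projection of $\omega$ onto this space, then $0\le F_N\circ\pi_N\uparrow F$. So $F\in\Gamma_0(\omega)$.

*Step 1: failure of* (C$_{n+1}$). At a point $(0,u)\in\operatorname{dom}F$, increasing any $u_j$ strictly decreases $F$. A subgradient has finite support, so $\partial F(0,u)=\emptyset$.

Near any $s\ne0$, only finitely many terms of the series are nonzero. Thus, for $(s,u)\in\operatorname{dom}F$, the function $F(\cdot,u)$ is differentiable at $s$, with a gradient of norm at least $\frac13$. Consequently every subgradient $(s^*,u^*)$ of $F$ satisfies $|s^*|\ge\frac13$.

Take $z=0$ and $As:=(s,0)$. Then $0\in\partial(F\circ A)(0)$, but (1) is impossible for $w^*=0$.

*Step 2: approximation.* Let $G_N$ be the closure of the part of $\operatorname{gph}\partial F_N$ lying over $\{s\ne0\}$. We claim that, for $(y,y^*)\in G_N$, a finite set $E\subset\omega$ and $\varepsilon>0$, there is $(z,z^*)\in\operatorname{gph}\partial F$ for which all the numbers
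$$|\pi_Nz-y|,\quad|F(z)-F_N(y)|,\quad|\langle z^*,z\rangle-\langle y^*,y\rangle|,\quad|\langle z^*-y^*,x\rangle|\ \ (x\in E)\tag{12}$$
are smaller than $\varepsilon$.

Since $F_N$ is continuous on its closed domain, we may assume that $y=(s,u)$ with $s\ne0$. Put $z_R:=(s,u,R,R,\dots)$ for $R>0$. On the part of $\operatorname{dom}F$ whose first component is close to $s$, we have $F=F_N\circ\pi_N+H$, where $H$ is a fixed finite sum of $C^1$ terms of the series with indices $j>N$. Taking directional derivatives of the convex function $F$ shows that
$$z_R^*:=y^*+\nabla H(z_R)\in\partial F(z_R).$$
As $R\to\infty$, both $H(z_R)$ and $\nabla_sH(z_R)$ are $O(R^{-1})$, and the finitely many nonzero derivatives in the variables $u_j$ are $O(R^{-2})$. This proves the claim.

Over $\{s=0\}$, put $\kappa:=\partial_r\Phi_N(0,u)$, and let $\mathcal N(u)$ be the normal cone to $[0,\infty)^N$ at $u$. Then
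$$\partial F_N(0,u)=\{s^*:|s^*|\le\kappa\}\times\big(\nabla_u\Phi_N(0,u)+\mathcal N(u)\big).\tag{13}$$
The corresponding pairs with $|s^*|=\kappa$ belong to $G_N$, as one sees by approaching $(0,u)$ through $(ts^*,u)$ with $t\downarrow0$.

*Step 3: property* (M). Let $(x,x^*)$ be monotonically related to $\operatorname{gph}\partial F$, and let $N$ be so large that $x^*$ factors through $\pi_N$. By (12) with $E=\{x\}$, the pair $(\pi_Nx,x^*)$ is monotonically related to $G_N$.

For fixed $y$, the expression $\langle y^*-x^*,y-\pi_Nx\rangle$ is affine in $y^*$. So (13) shows that the pair is monotonically related to all of $\operatorname{gph}\partial F_N$. By Proposition 2.1 (b), $x^*\in\partial F_N(\pi_Nx)$. Hence
$$F_N(\pi_Nx)\le F(x')+\langle x^*,x-x'\rangle\quad\text{for all }x'\in\omega.$$
Letting $N\to\infty$ gives $x^*\in\partial F(x)$.

*Step 4: property* (C$_n$). Let $z$, $A$ and $w^*$ be as in (C$_n$). We use the standard quadratic penalization. Let $(w_N,y_N)$ minimize the coercive lsc function
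$$(w,y)\mapsto F_N(y)-\langle w^*,w\rangle+|w|^2+N|\pi_N(z+Aw)-y|^2,$$
and put $r_N:=\pi_N(z+Aw_N)-y_N$. The optimality conditions are
$$y_N^*:=2Nr_N\in\partial F_N(y_N),\qquad A^*y_N^*=w^*-2w_N.$$
Comparison with $(0,\pi_Nz)$ gives
$$F_N(y_N)-\langle w^*,w_N\rangle+|w_N|^2+N|r_N|^2\le F(z).\tag{14}$$
Thus $(w_N)$ is bounded and $|r_N|\to0$. Along any subsequence for which $w_N\to w$, the points $y_N$ converge coordinatewise to $z+Aw$. Since the functions $F_N\circ\pi_N$ are lsc and increase to $F$, along that subsequence
$$\liminf F_N(y_N)\ge F(z+Aw)\ge F(z)+\langle w^*,w\rangle.$$
Together with (14), this yields $w_N\to0$, $N|r_N|^2\to0$ and $F_N(y_N)\to F(z)$. Therefore $y_N\to z$ coordinatewise, $A^*y_N^*\to w^*$, and
$$\langle y_N^*,y_N-\pi_Nz\rangle=\langle w^*-2w_N,w_N\rangle-2N|r_N|^2\to0.$$

Let $s_N$ and $s$ be the $\mathbb R^{n+1}$-components of $y_N$ and $z$. If $s_N\ne0$, then $(y_N,y_N^*)\in G_N$. Suppose that $s_N=0$. The linear map $s^*\mapsto A^*(s^*,0)$ from $\mathbb R^{n+1}$ to $\mathbb R^n$ has a nontrivial kernel. Move the $s^*$-component of $y_N^*$ along this kernel until it reaches the boundary of the ball in (13). This leaves $A^*y_N^*$ unchanged. It changes $\langle y_N^*,y_N-\pi_Nz\rangle$ by at most $2|s_N-s|$, which tends to $0$.

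We may therefore assume that $(y_N,y_N^*)\in G_N$ for every $N$. Apply (12) with $\varepsilon=1/N$, and with $E$ consisting of $z$ and the images under $A$ of the basis vectors. The resulting sequence in $\operatorname{gph}\partial F$ satisfies (1). ∎

## 5 Fréchet spaces

We finally transfer the examples to all non-normable Fréchet spaces.

**Lemma 5.1** *Let $X$ be a Fréchet space, $Q:X\to\omega$ a continuous linear surjection, and $f\in\Gamma_0(\omega)$. Then $\partial(f\circ Q)(x)=Q^*\partial f(Qx)$ for all $x$. Each of the properties* (M) *and* (C$_n$) *holds for $f\circ Q$ if and only if it holds for $f$.*

*Proof* The map $Q$ is open. So every element of $X^*$ which is bounded above on $\ker Q$ has the form $Q^*y^*$ with $y^*\in\omega^*$. This applies to the subgradients of $f\circ Q$ and gives the formula.

If $\partial f$ is empty, both functions fail (M). Otherwise, let $(x,x^*)$ be monotonically related to $\operatorname{gph}\partial(f\circ Q)$. Translating a point of this graph along $\ker Q$ shows that $x^*$ is bounded above on $\ker Q$, so $x^*=Q^*y^*$. Moreover, $(x,Q^*y^*)$ is monotonically related to $\operatorname{gph}\partial(f\circ Q)$ if and only if $(Qx,y^*)$ is monotonically related to $\operatorname{gph}\partial f$. This settles (M).

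For (C$_n$), note that every linear map $\mathbb R^n\to\omega$ has the form $QA$. The last three conditions in (1) are the same for $f\circ Q$, $z$, $A$ and $(z_i,Q^*y_i^*)$ as for $f$, $Qz$, $QA$ and $(Qz_i,y_i^*)$. The first condition passes to $\omega$ by continuity. It passes back, after reindexing the net, because $Q$ maps neighborhoods of $z$ onto neighborhoods of $Qz$. ∎

It follows that the implications of Proposition 2.2 (a) are the only restrictions on these properties.

**Theorem 5.2** *Let $X$ be a non-normable Fréchet space. For each item below, there is a function in $\Gamma_0(X)$ which satisfies exactly the indicated properties among* (M), (C$_0$), (C$_1$), …:

(i) *none;*

(ii) (M) *alone;*

(iii) (C$_0$) *alone;*

(iv) (M), (C$_0$), …, (C$_n$), *for any prescribed $n\ge0$;*

(v) *all.*

*No other combination occurs.*

*Proof* The last assertion is Proposition 2.2 (a). For the others, Proposition 2.1 (c) and Lemma 5.1 allow us to take $X=\omega$. Then (ii) follows from Theorem 4.3 and Corollary 4.4, and (iv) from Theorem 4.5. Any epi-pointed function in $\Gamma_0(\omega)$ gives (v).

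The remaining examples are of the classical type [1,5]. The function $h(x):=\sum_je^{-x_j}$ belongs to $\Gamma_0(\omega)$ and, on its domain, is strictly decreasing in every coordinate. Hence $\partial h$ is empty, which gives (i).

For (iii), let $C:=\{h\le1\}$, and let $x^*\in\partial I_C(x)$ be supported in the first $d$ coordinates. Increasing $x_{d+1}$ produces a maximizer of $x^*$ on $C$ at which $h<1$. Its first $d$ coordinates can be moved slightly in any direction within $C$, so $x^*=0$. Therefore $\operatorname{gph}\partial I_C=C\times\{0\}$, and $I_C$ satisfies (C$_0$). Since $C\ne\omega$, it fails (M), and hence also (C$_1$). ∎

**Corollary 5.3** *For a Fréchet space $X$ and an integer $n\ge0$, the following statements are equivalent.*

(a) *$X$ is normable.*

(b) *For every $f\in\Gamma_0(X)$ satisfying* (M), *$\operatorname{dom}\partial f$ is dense in $\operatorname{dom}f$.*

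(c) *For every $f\in\Gamma_0(X)$ satisfying* (M), *the closure of $\operatorname{dom}\partial f$ is convex.*

(d) *For every $f\in\Gamma_0(X)$ satisfying* (M) *and every $x^*\in X^*$, the operator $\partial f+\langle x^*,\cdot\rangle x^*$ is maximal monotone.*

(e) *Every $f\in\Gamma_0(X)$ satisfying* (M) *and* (C$_n$) *satisfies* (C$_{n+1}$).

*Proof* If $X$ is normable, all the statements follow from Proposition 2.1 (b). For (d), note that the operator is the subdifferential of $f+\frac12\langle x^*,\cdot\rangle^2$.

Otherwise, take $Q$ from Proposition 2.1 (c) and $f$ from Theorem 4.3. By Lemma 5.1, $f\circ Q$ satisfies (M). The functional $x^*:=Q^*e_1$ maps $\operatorname{dom}(f\circ Q)$ onto $\mathbb R$, and it maps the closure of $\operatorname{dom}\partial(f\circ Q)$ onto $\mathbb Z$. So (b) and (c) fail. Statement (d) fails by Corollary 4.4 (c) and Lemma 5.1, applied to $f+\frac12x_1^2$. Statement (e) fails by Theorem 5.2 (iv). ∎
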